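\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\optc}{\operatorname{opt}_{\mathrm c}}
\newcommand{\optq}{\operatorname{opt}_{\mathrm q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bg}{\mathbf g}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{flushleft}
{\LARGE\bfseries Optimal One-Round Cuts on Triangle-Free Graphs: One Random Bit Suffices for Infinitely Many Degrees\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We ask how large a cut can be found in \emph{one communication round} in $d$-regular triangle-free graphs. Hirvonen, Rybicki, Schmid and Suomela (2014) gave a threshold algorithm that uses one random bit per node. We show that for a set of degrees of density at least $0.078$ this algorithm, with the best threshold, is \emph{exactly optimal}. No one-round algorithm guarantees a larger expected cut, even with unlimited randomness and \emph{quantum messages} of unlimited size, provided that the nodes share no entanglement in advance.

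For every sufficiently large $d$, such algorithms can gain at most $0.6\,d^{-3/2}$ in the fraction of cut edges, and a gain of this order is possible for a set of degrees of density $0.6$. In particular, the one-round optimum is $1/2+C/\sqrt d+O(d^{-3/2})$ with $C\approx0.3365$, in both the classical and the quantum setting.

\section{Introduction}

The subject of this work is the exact power of \emph{one round} of communication. We look at the problem of finding \emph{large cuts}, and compare a very simple algorithm with all of its classical and quantum competitors.

\subsection{Cuts in Triangle-Free Graphs}

Throughout, $G$ is a $d$-regular graph without triangles. A \emph{cut} gives each node a sign $\pm1$, and its \emph{weight} is the fraction of edges whose endpoints get different signs. Independent fair signs give expected weight $1/2$ with no communication. Shearer~\cite{shearer} showed that if each node may look at the random signs of its neighbours, the expected weight can be raised to about $1/2+0.177/\sqrt d$.

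\subsection{Threshold Algorithms}

Hirvonen, Rybicki, Schmid and Suomela~\cite{hrss} found a better rule by computer search. Each node picks a fair sign, and reverses it if at least $\tau$ of its neighbours picked the same sign. Write $\alpha(d)$ for the expected weight with the best $\tau$. They proved that
\[
    \alpha(d)\ge\frac12+\frac{9}{32\sqrt d}
\]
for all $d\ge2$, and observed numerically that the best threshold is close to $(d+1)/2+0.439\sqrt d$. For large $d$ the constant $9/32$ improves to about $0.3365$; see Marwaha and Hadfield~\cite{mh}.

The search in \cite{hrss} covered only deterministic rules applied to one fair bit per node, and the authors point to additional random bits as one way forward. In small degrees this does help: Hastings~\cite{hastings} gave better one-round algorithms for $d=3,4,6,11$.

\subsection{Known Limits of One Round}

Much less is known about what one round \emph{cannot} do. The best published bound that we know for large $d$ is due to Barak and Marwaha~\cite{bm}. On graphs of girth at least six, a random cut with unbiased signs in which sets at distance more than two are independent has expected weight at most
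\begin{equation}\label{eq:bm}
    \frac12+\frac1{\sqrt{2d}}\approx\frac12+\frac{0.7071}{\sqrt d}.
\end{equation}
This applies to both classical and quantum algorithms.

Exact answers are hard to come by even on directed cycles. Flin et al.~\cite{cycles} studied that case in order to have a baseline for quantum advantage, and the classical optimum $0.7588\ldots$ was determined only recently~\cite{mosch}. It is attained by a recursive rule on real-valued labels, whereas the threshold algorithm gives $3/4$.

\subsection{Our Result}

These examples suggest that a more elaborate algorithm should always gain a little. We show that this is false.

Let $\optc(d)$ and $\optq(d)$ be the best expected weights that classical and quantum one-round algorithms can guarantee. There is no limit on randomness, local computation or message size, but the nodes start unentangled and the port numbering is arbitrary. Clearly $\alpha(d)\le\optc(d)\le\optq(d)$.

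Let $Z$ be a standard normal variable with density $\varphi$, and let $t=0.8769\ldots$ be the positive root of $2\varphi(t)=t\Pr[|Z|\le t]$. The answer depends on
\[
    \theta(d)=\text{the distance from }\ \frac{d+1+t\sqrt d}{2}\ \text{ to the nearest integer}.
\]
For all sufficiently large $d$ we prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}
    \item If $\theta(d)\le0.039$, the threshold algorithm is exactly optimal:
    \[
        \optq(d)=\optc(d)=\alpha(d).
    \]
    These degrees have density $0.078$.
    \item In all cases $\optq(d)\le\alpha(d)+0.6\,d^{-3/2}$. Hence both $\optc(d)$ and $\optq(d)$ are
    \begin{equation}\label{eq:const}
        \frac12+\frac{0.33649\ldots}{\sqrt d}+O(d^{-3/2}).
    \end{equation}
    \item If $\theta(d)\ge0.2$, then $\optc(d)\ge\alpha(d)+\Omega(d^{-3/2})$. These degrees have density $0.6$.
\end{enumerate}
Thus for one-round algorithms \eqref{eq:const} replaces \eqref{eq:bm} by the sharp constant. The class of distributions in \eqref{eq:bm} also contains the output of depth-one QAOA, in which neighbours apply joint gates. Our model does not include such algorithms.

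Section~\ref{sec:analysis} reduces the problem to an inequality for sums of independent random variables, which is proved in Appendix~\ref{app:sums}. Section~\ref{sec:concl} lists what remains open.

\section{Model and Analysis}\label{sec:analysis}

We first describe the ideas informally. Definitions and proofs follow.

\subsection{Tools from Prior Work}

The bound \eqref{eq:bm} uses only the independence of distant outputs. We work with the states and measurements themselves, as do recent lower bounds for colouring cycles~\cite{crfg,gl}. Some argument specific to cuts is needed, because quantum messages do help with colouring~\cite{fls}.

We start from the Efron--Stein decomposition~\cite{es}, applied to a product state. We then use the principle that quantum information sent to many receivers is almost classical~\cite{cd,bph}. We need it for one observable only, and so no dimension enters the estimates. What remains is to maximise
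\[
    \E|W_1+\dots+W_d-\beta W_0|
\]
over i.i.d.\ variables of mean $0$ and variance $1$, for a suitable $\beta$. We show that fair signs are exact maximisers. Any departure from them loses enough to pay for all errors made in the reduction.

\subsection{One-Round Algorithms}

We use the quantum version of the LOCAL model~\cite{gkm} without initial entanglement. Each node has $d$ numbered ports. An \emph{algorithm} consists of finite-dimensional Hilbert spaces $\mathcal K$ (memory) and $\mathcal M$ (message), a unit vector $\psi\in\cH=\mathcal K\otimes\mathcal M^{\otimes d}$, and a Hermitian operator $F$ on $\cH$ with $F^2=I$. Every node does the following:
\begin{enumerate}[noitemsep]
    \item Prepare $\psi$ and send the $i$th message register through port $i$.
    \item Measure $F$ on the memory and the $d$ received registers, and output the result.
\end{enumerate}
Mixed states and general measurements are covered by enlarging $\mathcal K$. The algorithm is \emph{classical} if $F$ is diagonal in the standard basis.

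The \emph{performance} of an algorithm is the expected weight of its cut when the nodes number their ports independently and uniformly at random. We will see that it does not depend on $G$. The suprema of the performance over classical algorithms and over all algorithms are $\optc(d)$ and $\optq(d)$.

A node can shuffle its own ports. Let $P_\pi$ permute the message registers by $\pi$, and replace $\psi$ and $F$ by
\[
    \frac1{\sqrt{d!}}\sum_\pi|\pi\rangle\otimes P_\pi\psi
    \qquad\text{and}\qquad
    \sum_\pi|\pi\rangle\langle\pi|\otimes P_\pi FP_\pi^{-1},
\]
where the new register belongs to the memory. The new algorithm achieves the performance of the old one under every port numbering, so random and worst-case numberings give the same optima. From now on we assume that this has been done. Let $U_\pi$ apply $P_\pi$ and multiply the stored permutation by $\pi$ from the left. Then
\begin{equation}\label{eq:sym}
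    U_\pi\psi=\psi,\qquad U_\pi F=FU_\pi .
\end{equation}

\begin{remark}
Measurable rules on real-valued random labels can be approximated arbitrarily well by finite ones, and shared randomness gives an average of algorithms, so our bounds cover both. Distinct random identifiers from $\{1,\dots,N\}$ at the $2d$ nodes around an edge are within total variation distance $O(d^2/N)$ of independent ones. Hence unique identifiers add at most $O(d^2/N)$ to the worst-case guarantee, which vanishes as the network grows.
\end{remark}

\subsection{Performance of Threshold Algorithms}

Let $m(x)=2\int_0^x\varphi$. The function $2\varphi(x)-xm(x)$ is strictly decreasing on $[0,\infty)$ with root $t$, and it has the same sign as the derivative of $\varphi(x)m(x)$. So $t$ is the unique maximiser of $\varphi(x)m(x)$. We put
\[
    J=2\varphi(t)=t\,m(t)=0.5432\ldots,
\]
and note that $m(t)=0.6194\ldots$ and $t^2<4/5$. We write $x_+=\max(x,0)$.

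Let $\eps_0$ be the fair sign of a node, let $\eps_1,\dots,\eps_d$ be those of its neighbours, and let $S=\eps_1+\dots+\eps_d$. Suppose that the output $X$ treats the neighbours symmetrically and is odd in the signs; it may also use a private coin. Then
\[
    \E[X\mid\eps_0,\eps_1]=a\eps_0-b\eps_1,\qquad\text{where}\quad a=\E[X\eps_0],\quad db=-\E[XS].
\]
Given the signs of two adjacent nodes, their outputs are independent. The product of the outputs therefore has mean $-2ab$, and the performance is $1/2+ab$.

The threshold algorithm is $X=\sgn(w\eps_0-S)$ with $w=2\tau-d-1$. If $w\le0$ its performance is at most $1/2$. For $w>0$ we get
\begin{equation}\label{eq:ab}
    a=\Pr[\,|S|<w\,],\qquad b=\Pr[\eps_2+\dots+\eps_d=w],
\end{equation}
which recovers the formula of \cite{hrss}. \emph{From now on $w$, $a$ and $b$ refer to an optimal threshold}, so that $\alpha(d)=1/2+ab$. Define
\[
    \rho=db/a-w.
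\]
When $|\rho|>1$ it pays to randomise between two thresholds, as Hastings~\cite{hastings} did for $d=6$ and $d=11$.

\begin{lemma}\label{lem:threshold}
We have $w=t\sqrt d+O(1)$, $a\to m(t)$, and
\[
    |\rho|=(2+4t^2)\,\theta(d)+o(1),\qquad
    \alpha(d)=\frac12+\frac{J\,m(t)}{\sqrt d}+O(d^{-3/2}).
\]
Moreover, for large $d$,
\[
    \optc(d)\ge\alpha(d)+\frac{a^2(|\rho|-1)_+^2}{4(w+1)d}.
\]
\end{lemma}
\begin{proof}
Let $x=w/\sqrt d$. By the local limit theorem, $\sqrt d\,ab=2\varphi(x)m(x)+o(1)$ uniformly over all thresholds with $w>0$. Optimality thus gives $x\to t$. For bounded $x$, Stirling's formula and the midpoint rule give
\begin{equation}\label{eq:stirling}
    a=m(x)+O(1/d),\qquad \sqrt d\,b=2\varphi(x)+O(1/d).
\end{equation}
The function $2\varphi(x)/m(x)-x$ vanishes at $t$ with derivative $-(1+2t^2)$. Hence
\begin{equation}\label{eq:rho}
    \rho=-(1+2t^2+o(1))(w-t\sqrt d)+o(1).
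\end{equation}

Fix $\sigma=\pm1$, and let each node privately replace $w$ by $w+2\sigma$ with probability $\lambda$. The output changes only if $\eps_0S=w+\sigma$. With $y=2\lambda\Pr[S=w+\sigma]$, the value of $a$ changes by $\sigma y$ and that of $db$ by $-\sigma y(w+\sigma)$. The performance changes by
\begin{equation}\label{eq:soft}
    \frac{a(\sigma\rho-1)y-(w+\sigma)y^2}{d}.
\end{equation}
For $\lambda=1$ we have $y=(2J+o(1))/\sqrt d$, and \eqref{eq:soft} is at most zero by optimality. It follows that $|\rho|\le1+2t^2+o(1)$. By \eqref{eq:rho}, $|w-t\sqrt d|\le1+o(1)$. Since $\tau=(d+1+w)/2$ is an integer, this means that $|w-t\sqrt d|=2\theta(d)+o(1)$. The asymptotic claims now follow from \eqref{eq:stirling} and \eqref{eq:rho}, as $t$ is a critical point of $\varphi m$.

If $|\rho|>1$, take $\sigma=\sgn\rho$ and $y=a(|\rho|-1)/(2(w+\sigma))$ in \eqref{eq:soft}. This $y$ is at most $(J+o(1))/\sqrt d$, so it corresponds to some $\lambda\le1$.
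\end{proof}

\subsection{Cut Probability from a Star}

Fix an arbitrary algorithm. Consider a node $0$ with neighbours $1,\dots,d$, each of which reaches node $0$ through its port $1$. Their joint state is $\Psi=\psi^{\otimes(d+1)}\in\cH_0\otimes\dots\otimes\cH_d$. The measurement $F$ of node $0$ acts on the memory of $\cH_0$ and on the first message register of each of $\cH_1,\dots,\cH_d$.

For $I\subseteq\{0,\dots,d\}$, let $\Pi_I$ project onto $\psi^\perp$ in the positions in $I$, and onto $\psi$ in the other positions. These projections are mutually orthogonal and sum to the identity. We identify the range of $\Pi_I$ with $(\psi^\perp)^{\otimes|I|}$ and define
\[
    \mu=\langle\Psi,F\Psi\rangle,\qquad
    \bx=\Pi_{\{0\}}F\Psi,\qquad
    \by=\Pi_{\{1\}}F\Psi,\qquad
    \bg=\Pi_{\{0,1\}}F\Psi.
\]
Taking the expectation of $F-\mu$ over all other nodes shows that $\bx=A\psi$ and $\by=B_1\psi$. Here $A$ is a Hermitian operator on $\mathcal K$, and $B_j$ denotes a fixed Hermitian operator on $\mathcal M$ applied to the $j$th message register. Since $A$ and $B_1$ commute, $\langle\bx,\by\rangle$ is real.

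Consider the operator that applies $U_\pi$ to $\cH_0$ and permutes $\cH_1,\dots,\cH_d$ by $\pi$. By \eqref{eq:sym} it fixes $\Psi$ and commutes with $F$. Therefore $U_\pi\bx=\bx$, and for every $i\ge1$ we have $\Pi_{\{i\}}F\Psi=\by$ and $\|\Pi_{\{0,i\}}F\Psi\|=\|\bg\|$. In particular,
\begin{equation}\label{eq:bessel}
    \|\bx\|^2+d\|\by\|^2+d\|\bg\|^2\le1.
\end{equation}

\begin{lemma}\label{lem:edge}
The performance does not depend on $G$, and it is at most $\frac12-\langle\bx,\by\rangle+\frac12\|\bg\|^2$.
\end{lemma}
\begin{proof}
Take an edge $\{u,v\}$ of $G$. We may assume that it is port $1$ at both ends. Let $\Psi_G$ be the product state of all nodes. The product of the two outputs has mean $\langle F_u\Psi_G,F_v\Psi_G\rangle$. Decompose both vectors as above, now over subsets $I$ of the nodes of $G$. The vector $F_u\Psi_G$ has components only for $I$ inside the closed neighbourhood of $u$, and likewise for $v$. As $G$ has no triangles, only $I\subseteq\{u,v\}$ contribute. By \eqref{eq:sym} all message registers have the same reduced state, so the ports of the other neighbours do not matter. The mean is thus
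\[
    \mu^2+2\langle\bx,\by\rangle+\langle\bg,\bg'\rangle\ \ge\ 2\langle\bx,\by\rangle-\|\bg\|^2,
\]
where $\bg'$ is $\bg$ with its two tensor factors exchanged. The edge is cut with probability $1/2$ minus half of this mean.
\end{proof}

\subsection{From Quantum Messages to Random Variables}

We cannot inspect the messages received by node $0$ without disturbing its output. We can, however, inspect the messages that its neighbours send to everybody else.

Let $W$ be an observable on message registers $2,\dots,d$, and let $W_i$ be its copy on $\cH_i$. The operators $F,W_0,\dots,W_d$ act on disjoint registers. Measuring them in the state $\Psi$ gives jointly distributed random variables $X,W_0,\dots,W_d$, and the $W_i$ are i.i.d. For $\beta>0$ we write
\begin{equation}\label{eq:T}
    T=W_1+\dots+W_d-\beta W_0.
\end{equation}

\begin{lemma}\label{lem:classical}
Suppose that the performance $p$ exceeds $1/2+3/d$. Then there is such an observable $W$, of mean $0$ and variance $1$, for which $\E[XT]>0$ and
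\[
    p\le\frac12+\frac{\E[XT]^2}{4\beta d}+\frac{2r^2}{\beta}+\frac{\|\bg\|^2}{2},
\]
where $r$ is the distance from $\by$ to the line spanned by $W\psi$.
\end{lemma}
\begin{proof}
Let $\gamma=-\langle\bx,\by\rangle$. Lemma~\ref{lem:edge} and \eqref{eq:bessel} give $\gamma>2/d$. Define
\[
    s=\langle B_1\psi,B_2\psi\rangle,\qquad
    e=\|\by\|^2-s,\qquad
    \bar B=\frac{B_2+\dots+B_d}{d-1},\qquad
    \sigma=\|\bar B\psi\|.
\]
By \eqref{eq:sym}, all vectors $B_j\psi$ have the same norm, the same inner product with $\bx$, and pairwise inner products equal to the real number $s$. Hence $0\le e\le2/d$ and
\[
    \sigma^2=s+\frac e{d-1},\qquad
    \langle\bx,\bar B\psi\rangle=-\gamma,\qquad
    \langle\by,\bar B\psi\rangle=s.
\]
Now $\sigma^2\ge\gamma^2>4/d^2\ge e/(d-1)$, so $0<s\le\sigma^2$.

Take $W=\bar B/\sigma$. It has mean $0$ and variance $1$, and $r^2=\|\by\|^2-s^2/\sigma^2\ge e$. Since $W_i\Psi$ lies in the range of $\Pi_{\{i\}}$, we have $\E[XW_0]=-\gamma/\sigma$ and $\E[XW_i]=s/\sigma$ for $i\ge1$. Thus $\sigma\E[XT]=ds+\beta\gamma>0$, and
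\[
    \beta\gamma=\sigma\E[XT]-d\sigma^2+\frac{de}{d-1}\le\frac{\E[XT]^2}{4d}+2r^2.
\]
Substitute this in Lemma~\ref{lem:edge}.
\end{proof}

\subsection{Fair Signs Are Extremal}

From now on, $\beta$ is the point of $[w-\frac15,w+\frac15]$ nearest to $db/a$. For fair signs $S-w\eps_0$ is odd, so $S-\beta\eps_0$ has the same sign as $S-w\eps_0$. Therefore
\[
    M:=\E|S-\beta\eps_0|=db+\beta a=(2J+o(1))\sqrt d,
\]
and
\begin{equation}\label{eq:target}
    \frac{M^2}{4\beta d}=ab+\frac{(db-\beta a)^2}{4\beta d}=ab+\frac{a^2(|\rho|-\frac15)_+^2}{4\beta d}.
\end{equation}

The next lemma is purely classical. It says that no distribution beats $M$, and it measures the price of any deviation. We use the convention $\sgn0=1$.

\begin{lemma}\label{lem:sums}
Let $d\to\infty$ along any infinite set. For each $d$, let $W_0,\dots,W_d$ be i.i.d.\ with mean $0$ and variance $1$, and let $X\in\{\pm1\}$ be a random variable on the same space. Define $T$ by \eqref{eq:T} and suppose that $\E[XT]\ge(1-o(1))M$. Put
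\[
    \Delta=M-\E[XT],\qquad \eps_i=\sgn W_i,\qquad u=\E\eps_i,\qquad \chi_i=\frac{\eps_i-u}{\sqrt{1-u^2}}.
\]
Then $u\to0$, and $\Delta\ge0$ for large $d$. Moreover, there are even integers $k=k(d)$ such that the odd integer $R=\eps_1+\dots+\eps_d-k-w\eps_0$ and its sign $f=\sgn R$ satisfy
\begin{enumerate}[label=(\alph*),noitemsep]
    \item $\E(W_0-\chi_0)^2=O(\Delta/\sqrt d)$,
    \item $d\,\E[f\chi_0\chi_1]^2=O(\Delta/\sqrt d)$,
    \item $\E\bigl[\,|R|\cdot\mathbf 1\{X\ne f\}\bigr]=O(\Delta\log d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:sums}.
\end{proof}

We use this to charge the two error terms of Lemma~\ref{lem:classical} to the loss $\Delta$.

\begin{lemma}\label{lem:errors}
Suppose that the variables in Lemma~\ref{lem:sums} come from algorithms as in Lemma~\ref{lem:classical}. Then
\[
    r^2+\|\bg\|^2=O(\Delta\,d^{-5/4}\log d).
\]
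\end{lemma}
\begin{proof}
We regard $\eps_i$, $R$ and $f$ as observables; they commute with $F$. Let
\[
    \Pi=\sum_{i=1}^d\bigl(\Pi_{\{i\}}+\Pi_{\{0,i\}}\bigr).
\]
We first show that a vector $\mathbf v$ in the range of $\Pi$ cannot concentrate on small values of $|R|$:
\begin{equation}\label{eq:spread}
    \langle\mathbf v,|R|^{-1}\mathbf v\rangle=O(d^{-1/4})\,\|\mathbf v\|^2.
\end{equation}

Split $\cH=\cH^+\oplus\cH^-$ into the eigenspaces of $\sgn W$. Write $\psi=\sqrt{p_+}\,\psi^++\sqrt{p_-}\,\psi^-$, where $p_\pm=(1\pm u)/2$ and $\psi^\pm\in\cH^\pm$ are unit vectors. Choose isometries $\iota_\pm\colon\cH^\pm\to\cH$ with $\iota_\pm\psi^\pm=\psi$. Send a vector $h^++h^-$ to the $\cH$-valued function $\eps\mapsto\iota_\eps h^\eps/\sqrt{p_\eps}$ of a random sign of mean $u$. This map is an isometry into $L^2$. It sends $\psi$ to a constant function, and it turns $\sgn W$ into multiplication by $\eps$.

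Apply the map in all $d+1$ positions. The vector $\mathbf v$ is a sum of tensors that equal $\psi$ in all but at most two positions. It therefore becomes a vector-valued polynomial $v(\eps_0,\dots,\eps_d)$ of degree at most two. By hypercontractivity~\cite[Chapter~10]{od}, a real polynomial $q$ of degree at most two in independent signs with means in $[-\frac12,\frac12]$ satisfies $(\E q^4)^{1/2}\le C\E q^2$ for an absolute constant $C$. Apply this to the real coordinates of $v$ and use the triangle inequality in $L^2$. We get $(\E\|v\|^4)^{1/2}\le C\|\mathbf v\|^2$. Next, $R$ is odd and takes each value with probability $O(d^{-1/2})$, so $\E R^{-2}=O(d^{-1/2})$. The left side of \eqref{eq:spread} is $\E[\|v\|^2/|R|]$, and \eqref{eq:spread} follows from the Cauchy--Schwarz inequality.

Now let $\xi=(F-f)\Psi$. By Lemma~\ref{lem:sums}(c),
\[
    \langle\xi,|R|\xi\rangle=\E[\,|R|(X-f)^2]=O(\Delta\log d).
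\]
For $\mathbf v=\Pi\xi$ we have $\|\mathbf v\|^4=\langle\mathbf v,\xi\rangle^2\le\langle\mathbf v,|R|^{-1}\mathbf v\rangle\langle\xi,|R|\xi\rangle$. Hence
\[
    \|\Pi\xi\|^2=O(\Delta\,d^{-1/4}\log d).
\]

It remains to look at $f\Psi$. Let $\chi$ be the observable on $\cH$ whose copies are the $\chi_i$. The components of $f\Psi$ for $\{i\}$ and $\{0,i\}$ are $\E[f\chi_1]\,\chi\psi$ and $\E[f\chi_0\chi_1]\,\chi\psi\otimes\chi\psi$. So for each $i\ge1$,
\[
    r\le|\E[f\chi_1]|\cdot\|\chi\psi-W\psi\|+\|\Pi_{\{i\}}\xi\|,\qquad
    \|\bg\|\le|\E[f\chi_0\chi_1]|+\|\Pi_{\{0,i\}}\xi\|.
\]
Square these and sum over $i$. Bessel's inequality gives $d\,\E[f\chi_1]^2\le1$, and with parts (a) and (b) of Lemma~\ref{lem:sums} we obtain $d(r^2+\|\bg\|^2)\le O(\Delta/\sqrt d)+2\|\Pi\xi\|^2$.
\end{proof}

\subsection{Optimality}

We can now prove the main result. Define
\[
    \theta_1=\frac1{2+4t^2}=0.1970\ldots,\qquad
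    \theta_0=\frac{\theta_1}5=0.0394\ldots,\qquad
    K=\frac{m(t)^2}{4t\theta_1^2}=2.818\ldots
\]

\begin{theorem}\label{thm:main}
Consider one-round algorithms without initial entanglement on $d$-regular triangle-free graphs. For every fixed $\theta'<\theta_0$ and all sufficiently large $d$ with $\theta(d)\le\theta'$,
\[
    \optq(d)=\optc(d)=\alpha(d).
\]
As $d\to\infty$ through all integers,
\[
    \frac{K(\theta(d)-\theta_1)_+^2-o(1)}{d^{3/2}}
    \le\optc(d)-\alpha(d)
    \le\optq(d)-\alpha(d)
    \le\frac{K(\theta(d)-\theta_0)_+^2+o(1)}{d^{3/2}}.
\]
\end{theorem}
\begin{proof}
We claim that for all large $d$,
\begin{equation}\label{eq:upper}
    \optq(d)\le\frac12+\frac{M^2}{4\beta d}.
\end{equation}
Otherwise, for infinitely many $d$ there is an algorithm whose performance $p$ exceeds the right side. That side is $1/2+\Theta(d^{-1/2})$, so Lemma~\ref{lem:classical} applies. By \eqref{eq:bessel}, $r^2$ and $\|\bg\|^2$ are at most $1/d$, and hence $\E[XT]\ge(1-o(1))M$. Lemma~\ref{lem:sums} now gives $0<\E[XT]=M-\Delta\le M$, so that $\E[XT]^2\le M^2-M\Delta$. By Lemmas~\ref{lem:classical} and~\ref{lem:errors},
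\[
    p\le\frac12+\frac{M^2}{4\beta d}-\frac\Delta d\Bigl(\frac M{4\beta}-O(d^{-1/4}\log d)\Bigr).
\]
The bracket tends to $m(t)/2>0$. This is a contradiction, and \eqref{eq:upper} holds.

By Lemma~\ref{lem:threshold}, $|\rho|=\theta(d)/\theta_1+o(1)$. If $\theta(d)\le\theta'$ and $d$ is large, then $|\rho|\le1/5$, and by \eqref{eq:target} the right side of \eqref{eq:upper} is exactly $\alpha(d)$. For general $d$, the upper bound follows from \eqref{eq:target} and \eqref{eq:upper}, and the lower bound from Lemma~\ref{lem:threshold}.
\end{proof}

For every $c\ne0$, the sequences $c\sqrt{2n}$ and $c\sqrt{2n+1}$ are uniformly distributed modulo $1$ by Fej\'er's theorem~\cite[Chapter~1]{kn}. Hence the degrees with $\theta(d)\le x$ have density $2x$ for $0\le x\le1/2$. Also $K(1/2-\theta_0)^2<0.6$ and $J\,m(t)=0.33649\ldots$\,. This gives the three statements in the introduction.

\section{Conclusions}\label{sec:concl}

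The threshold algorithm was found by searching a very small class of rules. For a positive proportion of all degrees it turns out to be optimal among all one-round algorithms in our model, and for the other large degrees it misses the optimum by $O(d^{-3/2})$. In particular, any one-round quantum advantage for this problem is $O(d^{-3/2})$, and for infinitely many degrees there is none. Three questions remain.
\begin{enumerate}
    \item The proof uses compactness and does not name a particular degree. The case $d=5$, where $\rho=0$ and $\alpha(5)=21/32$, is a natural candidate for exact optimality.
    \item We have not decided exact optimality when $\theta(d)$ lies between $\theta_0$ and $\theta_1$.
    \item Lemma~\ref{lem:edge} needs a product state. We do not know whether entanglement shared in advance can improve the constant in \eqref{eq:const}.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

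Most of the work goes into showing that $\E|T|\le M$ with room to spare. The plan is:
\begin{enumerate}[noitemsep]
    \item Show that $W_i$ is close to a fair sign, and write it as a biased sign plus noise.
    \item Compute what the biased sign contributes.
    \item Bound what the noise gains by moving $T$ across zero.
\end{enumerate}
Since we want an exact inequality, every error has to be small \emph{relative to} the distance from a fair sign, however small that distance is.

Let $\Lambda(x)=\E|x-Z|=xm(x)+2\varphi(x)$. Then $\Lambda'=m$, $\Lambda''=2\varphi$ and $\Lambda(t)=2J>1$. Define
\[
    Q(y)=\Lambda(t+y)-\Lambda(t)-m(t)y=\int_0^y(y-x)\,2\varphi(t+x)\,dx.
\]
Note that $Q(y)\sim Jy^2/2$ as $y\to0$, and that $0\le Q(y)\le\min(\varphi(0)y^2,2|y|)$ and $|Q'(y)|\le|y|$ for all $y$.

\begin{fact}\label{fact:gauss}
\begin{enumerate}[label=(\roman*),noitemsep]
    \item The increasing function $x\mapsto\Lambda(\sqrt x)$ has a negative second derivative on $(0,\infty)$.
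    \item $Q(tx)<Jx^2/2$ unless $x\in\{0,-2\}$.
    \item $\Lambda(x)^2-x^2$ is nonincreasing on $[0,\infty)$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) holds because $m(x)/x$ has a negative derivative for $x>0$. The tangent at $t^2$ gives $\Lambda(y)<\Lambda(t)+m(t)(y^2-t^2)/(2t)$ for $y\ne\pm t$, which is (ii) with $y=t+tx$. For (iii) we need $\Lambda(x)m(x)/x\le1$. This ratio tends to $1$ at infinity, and its derivative is $2\varphi(x)x^{-2}\bigl((x^2-1)m(x)+2x\varphi(x)\bigr)$. The bracket vanishes at $0$ and has derivative $2xm(x)\ge0$, so the ratio is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:coarse}
$\E|W_0|\to1$.
\end{lemma}
\begin{proof}
Consider the probability measures $\nu_d(\mathrm dx)=d\,x^2\Pr[W_0/\sqrt d\in\mathrm dx]$. It suffices to treat a subsequence along which $W_0$ converges in distribution to some $W_\infty$ and $\nu_d$ converges vaguely to some $\nu$. As second moments are bounded, $\E W_\infty=0$ and $\E|W_0|\to\E|W_\infty|$. Let $s=(\E W_\infty^2)^{1/2}\le1$. For every $c>0$ we have $\liminf\nu_d([-c,c])\ge s^2$, and hence $\nu(\{0\})\ge s^2$.

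The characteristic function of $(W_1+\dots+W_d)/\sqrt d$ at $y$ is
\[
    \Bigl(1+\frac1d\int\frac{e^{iyx}-1-iyx}{x^2}\,\nu_d(\mathrm dx)\Bigr)^d
    \longrightarrow
    \exp\int\frac{e^{iyx}-1-iyx}{x^2}\,\nu(\mathrm dx).
\]
For any finite measure $\nu$, the right side is the characteristic function of a law with mean $0$ and variance $\nu(\mathbb R)$~\cite[Section~28]{bill}. Splitting off mass $s^2$ at the origin, we see that the limit law is that of $sZ+Y$, where $Y$ is independent of $Z$, $\E Y=0$ and $\E Y^2\le1-s^2$. Since $\E|T|\ge\E[XT]\ge(2J-o(1))\sqrt d$, uniform integrability gives
\[
    2J\le\E|sZ+Y-tW_\infty|,
\]
with three independent summands.

If $s=0$, the right side is at most $1$, which is impossible. So $s>0$. Jensen's inequality and parts (i) and (iii) of Fact~\ref{fact:gauss} give
\[
    2J\le s\E\Lambda\Bigl(\frac{Y-tW_\infty}s\Bigr)
    \le s\,\Lambda\Bigl(\sqrt{t^2+(1-s^2)/s^2}\Bigr)
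    \le\sqrt{4J^2s^2+1-s^2}.
\]
As $2J>1$, we must have $s=1$ and $Y=0$. Equality in Jensen's inequality then forces $|W_\infty|=1$.
\end{proof}

\paragraph{Sign and noise.}
By Lemma~\ref{lem:coarse}, $\E(W_0-\eps_0)^2\to0$, and so $u\to0$. With $h=\E|W_0|/(1-u^2)$ we can write
\[
    W_i=h(\eps_i-u+\delta_i),\qquad \E[\delta_i\mid\eps_i]=0.
\]
Let $V=\E\delta_i^2$. Then $h^{-2}=1-u^2+V$, $h\to1$ and $V\to0$. Given $\eps_i$, the variance of $\delta_i$ is $O(V)$.

Choose an even integer $k$ such that $z=k-(d-\beta)u$ lies in $[-1,1]$. This defines $R$ and $f$. Put
\[
    \eta=\beta-w,\qquad Y=\delta_1+\dots+\delta_d,\qquad D=Y-\beta\delta_0,\qquad \zeta=z-\eta\eps_0+D.
\]
Then $|\eta|\le1/5$ and $T/h=R+\zeta$. Therefore
\begin{equation}\label{eq:split}
    \E|T|/h=\E[fT]/h+2\E\bigl(-f\cdot(R+\zeta)\bigr)_+.
\end{equation}
We measure the distance from a fair sign by
\[
    \cE=z^2+du^2+dV.
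\]
Given all the signs, $D$ has mean zero and $(z+D)^2$ has mean $O(\cE)$. Below, $o(\cE)$ stands for a quantity bounded by $\cE$ times a sequence that tends to zero. We estimate the two terms of \eqref{eq:split} in turn.

\begin{lemma}\label{lem:biased}
There is an absolute constant $c_1>0$ such that
\[
    \sqrt d\,(\E[fT]-M)/h=-JdV-c_1du^2-\tfrac J2z^2+o(\cE).
\]
Moreover, $d\,\E[f\chi_0\chi_1]^2=O(\cE/d)$.
\end{lemma}
\begin{proof}
A sum of $n$ independent signs of mean $u$ takes a value $x\equiv n\pmod 2$ with probability
\[
    \pi_n(x)=\binom n{(n+x)/2}\Bigl(\frac{1+u}2\Bigr)^{(n+x)/2}\Bigl(\frac{1-u}2\Bigr)^{(n-x)/2}.
\]
As $\E[fD]=0$, we have $\E[fT]/h=d\E[f(\eps_1-u)]-\beta\E[f(\eps_0-u)]$. Counting the cases in which $\eps_1$ or $\eps_0$ decides $f$, we obtain
\begin{align*}
    \frac{\E[fT]}{h\sqrt d}&=\frac{1-u^2}{\sqrt d}\Bigl(d\sum_\pm\frac{1\pm u}2\,\pi_{d-1}(k\pm w)+\beta\sum_j\pi_d(k+j)\Bigr),\\
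    \sqrt d\,\E[f\chi_0\chi_1]&=\sqrt d\,\frac{1-u^2}2\bigl(\pi_{d-1}(k+w)-\pi_{d-1}(k-w)\bigr),
\end{align*}
where $j$ runs over $-w+1,-w+3,\dots,w-1$.

Substitute $k=(d-\beta)u+v\sqrt d$, and call the right sides $L_d(u,v)$ and $H_d(u,v)$. We need their values at $v=z/\sqrt d$. Writing the binomial coefficients with the gamma function makes $L_d$ and $H_d$ holomorphic on the complex polydisc $|u|,|v|<1/4$. Under $(u,v)\mapsto(-u,-v)$, the function $L_d$ is even and $H_d$ is odd. By \eqref{eq:ab}, $L_d(0,0)=M/\sqrt d$.

Let $\varphi_u(y)=(2\pi(1-u^2))^{-1/2}\exp(-y^2/(2-2u^2))$. Stirling's formula, which holds uniformly in the right half-plane, gives
\[
    \sqrt n\,\pi_n(nu+y\sqrt n)\to2\varphi_u(y)
\]
uniformly for complex $|u|<1/4$ and bounded complex $y$. So the $H_d$ are uniformly bounded. They vanish at the origin, and Cauchy's estimates give $H_d=O(|u|+|v|)$. This is the second claim.

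Likewise, $L_d$ converges uniformly on the polydisc to
\[
    L(u,v)=(1-u^2)\Bigl(\sum_\pm(1\pm u)\,\varphi_u(v-tu\pm t)+t\int_{-t}^t\varphi_u(v-tu+x)\,dx\Bigr).
\]
For real arguments, $L(u,v)=\E[Z_u\sgn(Z_u-v)]$, where $Z_u=\sqrt{1-u^2}\,(Z-t\chi_0)$ and $Z$ is independent of $\chi_0$. Thus $\partial L/\partial v$ is $-2v$ times the density of $Z_u$ at $v$, and this density is $J/2$ when $u=v=0$. Also $L(u,0)=\sqrt{1-u^2}\,\E\Lambda(t\chi_0)$, where $\chi_0^2=1+O(u)$ has mean $1$ and variance $4u^2/(1-u^2)$. By Fact~\ref{fact:gauss}(i), there is $c_1>0$ with
\[
    L(u,v)-\sqrt{1-u^2}\,L(0,0)=-c_1u^2-\tfrac J2v^2+o(u^2+v^2).
\]

The functions $L_d(u,v)-\sqrt{1-u^2}\,L_d(0,0)$ are even and vanish at the origin. By Cauchy's estimates, their quadratic Taylor coefficients converge to those displayed above, and their higher terms are uniformly $O(u^4+v^4)$. At our values of $u$ and $v$, which tend to zero, this gives
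\[
    \sqrt d\,\bigl(\E[fT]/h-M\sqrt{1-u^2}\bigr)=-c_1du^2-\tfrac J2z^2+o(\cE).
\]
Finally, $M/h=M\sqrt{1-u^2+V}=M\sqrt{1-u^2}+(J+o(1))\sqrt d\,V$.
\end{proof}

For a real number $x$, let $\|x\|$ be its distance from the nearest \emph{even} integer. We have
\begin{equation}\label{eq:saw}
    \sum_{j=1,3,5,\dots}2(|x|-j)_+=\frac{x^2-\|x\|^2}2.
\end{equation}
Indeed, both sides are even, continuous and piecewise linear, they vanish on $[0,1]$, and their slopes increase by $2$ at each positive odd integer.

\begin{lemma}\label{lem:cross}
\[
    2\sqrt d\,\E\bigl(-f\cdot(R+\zeta)\bigr)_+
    =d\E Q\bigl(-\eps_0D/\sqrt d\bigr)+\tfrac J2\bigl(z^2+\eta^2-\E\|\zeta\|^2\bigr)+o(\cE).
\]
\end{lemma}
\begin{proof}
We first remove the dependence between $Y$ and $R$. Let $N$ be the number of positive signs among $\eps_1,\dots,\eps_d$, and let $N'$ be a copy of $N$. Let $\delta_i^\pm$ have the law of $\delta_1$ given $\eps_1=\pm1$. Take all of these to be independent of each other and of $(\eps_0,\delta_0)$, and put
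\[
    Y_n=\sum_{i=1}^n\delta_i^++\sum_{i=n+1}^d\delta_i^-.
\]
We may assume that $Y=Y_N$. Define $D'$ and $\zeta'$ by using $Y_{N'}$ in place of $Y$. Then $(\eps_0,D')$ has the law of $(\eps_0,D)$ and is independent of $N$. Let $\omega$ be the maximum of $|Y_n-Y_{N'}|$ over $|n-N'|\le d^{2/3}$. Doob's inequality gives $\E\omega^2=O(d^{2/3}V)$.

If $|N-N'|\le d^{2/3}$, then
\[
    \bigl|(-f\cdot(R+\zeta))_+-(-f\cdot(R+\zeta'))_+\bigr|\le\omega\cdot\mathbf 1\{|R|<|\zeta'|+\omega\}.
\]
Since $|R|\ge1$ and $|\eta|\le1/5$, the event on the right implies $|R|<\frac54(|z|+|D'|+\omega)$. Given everything except $N$, its probability is $O((|z|+|D'|+\omega)/\sqrt d)$. By the Cauchy--Schwarz inequality, the right side thus has mean $O(d^{-1/6}\cE/\sqrt d)$. The event $|N-N'|>d^{2/3}$ has probability $\exp(-\Omega(d^{1/3}))$. On it we bound the two terms by $(z+D)^2$ and $(z+D')^2$, which have mean $O(\cE)$ given $N$ and $N'$. So the left side of the lemma equals $\E\kappa(\zeta)+o(\cE)$, where
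\[
    \kappa(x)=\sum_{j\text{ odd}}\sqrt d\,\Pr[R=j\mid\eps_0]\cdot2\bigl(-\sgn(j)(j+x)\bigr)_+.
\]

Only those $j$ that lie between $0$ and $-x$ contribute, and for them the last factor is $2(|x|-|j|)$. By the local limit theorem, uniformly in odd $j$,
\[
    \sqrt d\,\Pr[R=j\mid\eps_0]=2\varphi(t+\eps_0j/\sqrt d)+o(1).
\]
We claim that, uniformly over all values of $D$,
\begin{equation}\label{eq:pointwise}
    \kappa(\zeta)=d\,Q\bigl(-\eps_0D/\sqrt d\bigr)+\tfrac J2\bigl(\zeta^2-D^2-\|\zeta\|^2\bigr)+o(z^2+D^2).
\end{equation}

Suppose first that $|D|\le d^{1/4}$. Then $d\,Q(-\eps_0D/\sqrt d)=(J/2+o(1))D^2$, and \eqref{eq:saw} gives $\kappa(\zeta)=(J/2+o(1))(\zeta^2-\|\zeta\|^2)$. The difference $\zeta^2-\|\zeta\|^2$ vanishes if $|\zeta|\le1$, and otherwise $|\zeta|\le\frac54|z+D|$. So it is $O(z^2+D^2)$, and \eqref{eq:pointwise} follows.

Suppose next that $|D|>d^{1/4}$. Then $\zeta^2-D^2-\|\zeta\|^2=o(D^2)$. Up to $o(D^2)$, the quantity $\kappa(\zeta)$ is a Riemann sum of mesh $2$ for
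\[
    \int_0^{|\zeta|}(|\zeta|-x)\,2\varphi\bigl(t-\eps_0\sgn(\zeta)\,x/\sqrt d\bigr)\,dx=d\,Q\bigl(-\eps_0\zeta/\sqrt d\bigr).
\]
The integrand has total variation $O(|D|)$, so the error of the sum is $O(|D|)$. Replacing $\zeta$ by $D$ on the right also costs $O(|D|)$. This proves \eqref{eq:pointwise}.

Now take expectations in \eqref{eq:pointwise}. We have $\E[\zeta^2-D^2]=z^2+\eta^2-2\eta zu$, and $|zu|\le\cE/\sqrt d$.
\end{proof}

The next two lemmas bound the terms of Lemma~\ref{lem:cross} in terms of the single variable $\eps_0\delta_0$.

\begin{lemma}\label{lem:smooth}
Let $Q_d(x)=d\max\{Q(x/\sqrt d),Q(-x/\sqrt d)\}$. Then
\[
    \E Q\bigl(-\eps_0D/\sqrt d\bigr)\le\E\bigl[Q(t\eps_0\delta_0)+Q_d(\delta_0)\bigr]+o(V).
\]
\end{lemma}
\begin{proof}
We have $Q(0)=Q'(0)=0$, and the fourth derivative of $Q$ is bounded. Taylor's theorem in each variable gives
\[
    Q(x+y)=Q(x)+Q(y)+yQ'(x)+xQ'(y)-xyQ''(0)+O(x^2y^2).
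\]
So independent variables $U,U'$ of mean zero satisfy
\[
    \E Q(U+U')=\E Q(U)+\E Q(U')+O(\E U^2\,\E U'^2).
\]
Given $\eps_0$, the variable $-\eps_0D/\sqrt d$ is the sum of the independent mean-zero terms $\beta\eps_0\delta_0/\sqrt d$ and $-\eps_0\delta_i/\sqrt d$, whose total variance is $O(V)$. Adding them one at a time, we get
\[
    \E Q\bigl(-\eps_0D/\sqrt d\bigr)\le\E Q\bigl(\beta\eps_0\delta_0/\sqrt d\bigr)+\E Q_d(\delta_0)+O(V^2).
\]
Since $|Q'(y)|\le|y|$, replacing $\beta/\sqrt d$ by $t$ costs $o(V)$.
\end{proof}

\begin{lemma}\label{lem:lattice}
For every fixed $0<c\le1/200$,
\[
    \E\|\zeta\|^2\ge\eta^2+c\,(z^2/2-dV)-\E\min\bigl(\beta^2\delta_0^2/4,\ \beta|\delta_0|\bigr)-o(\cE).
\]
\end{lemma}
\begin{proof}
Let $P$ be the even function of period $2$ with
\[
    P(x)=\begin{cases}x^2,&0\le x\le1/5,\\ 1/5-(1-x)^2/4,&1/5\le x\le1.\end{cases}
\]
It is continuously differentiable, with $P(x)\le\|x\|^2$, $|P'|\le2/5$, and $P''\ge-1/2$ piecewise. Hence for all real $x$ and $y$,
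\begin{equation}\label{eq:minorant}
    \|x+y\|^2\ge P(x+y)\ge P(x)+P'(x)y-\min(y^2/4,|y|).
\end{equation}

We also claim that
\begin{equation}\label{eq:pair}
    \tfrac12\bigl(P(x+\eta)+P(x-\eta)\bigr)\ge\eta^2+\|x\|^2/100.
\end{equation}
We may assume $\eta\ge0$ and $0\le x\le1$. For $x\le1/5$ we have $P(x-\eta)=(x-\eta)^2$ and $P(x+\eta)\ge\eta^2+2\eta x-x^2/4$, so the left side is at least $\eta^2+3x^2/8$. On $[1/5,1]$ the left side is nondecreasing: $P'(x+\eta)$ and $P'(x-\eta)$ are nonnegative if $x+\eta\le1$, and otherwise their sum is $1-x$. So there it is at least $\eta^2+3/200$. This proves \eqref{eq:pair}.

Apply \eqref{eq:minorant} with $x=z+Y-\eta\eps_0$ and $y=-\beta\delta_0$. The linear term has mean zero, so it remains to bound $\E P(z+Y-\eta\eps_0)$. The sign $\eps_0$ has mean $u$ and is independent of $Y$. Moreover, $|P(x+\eta)-P(x-\eta)|=|P(\eta+x)-P(\eta-x)|\le\|x\|$. By \eqref{eq:pair},
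\begin{align*}
    \E P(z+Y-\eta\eps_0)
    &\ge\eta^2+\E\|z+Y\|^2/100-|u|\E\|z+Y\|\\
    &\ge\eta^2+c\E\|z+Y\|^2-50u^2.
\end{align*}
Here $u^2\le\cE/d$. Finally, $z^2=\|z\|^2\le2\|z+Y\|^2+2Y^2$ gives $\E\|z+Y\|^2\ge z^2/2-dV$.
\end{proof}

We collect everything that the noise can gain in the function
\[
    \Gamma_d(x)=Q(tx)+Q_d(x)+\frac J{2d}\min\bigl(\beta^2x^2/4,\ \beta|x|\bigr).
\]
It has to be compared with the loss $Jx^2$ from Lemma~\ref{lem:biased}.

\begin{lemma}\label{lem:budget}
There is a constant $c_2>0$ such that $\Gamma_d(x)\le(J-c_2)x^2$ for all large $d$ and all $x\ge-3/2$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence there are nonzero $x_d\to x\in[-3/2,\infty]$ with $\liminf\Gamma_d(x_d)/x_d^2\ge J$. We bound the upper limit of this ratio in three cases.
\begin{itemize}[noitemsep]
    \item If $x=0$, it is at most $\frac J2(t^2+1+t^2/4)$. This is less than $J$ because $t^2<4/5$.
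    \item If $x$ is finite and nonzero, it is $Q(tx)/x^2+J/2$. This is less than $J$ by Fact~\ref{fact:gauss}(ii).
    \item If $x=\infty$, only $Q_d$ contributes, and it is at most $\varphi(0)<1/2<J$.\qedhere
\end{itemize}
\end{proof}

\paragraph{The inequality.}
For large $d$ we have $\eps_0\delta_0=|W_0|/h-1+\eps_0u\ge-3/2$. So Lemma~\ref{lem:budget} gives $\E\Gamma_d(\eps_0\delta_0)\le(J-c_2)V$. Take $c=\min(c_2,1/200)$ and insert Lemmas~\ref{lem:biased}--\ref{lem:lattice} in \eqref{eq:split}. The terms $Jz^2/2$ and $J\eta^2/2$ cancel, and we are left with
\[
    \sqrt d\,(\E|T|-M)/h\le-c_1du^2-\frac{Jc}4z^2-\Bigl(c_2-\frac{Jc}2\Bigr)dV+o(\cE).
\]
Hence there is $c_3>0$ such that $\E|T|\le M-c_3\cE/\sqrt d$ for all large $d$. Equivalently,
\begin{equation}\label{eq:deficit}
    \Delta\ge c_3\,\cE/\sqrt d+\E\bigl[\,|T|-XT\bigr].
\end{equation}
Both terms are nonnegative. So $\Delta\ge0$ and $\cE=O(\sqrt d\,\Delta)$.

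\paragraph{Stability.}
For part (a), we compute
\[
    \E(W_0-\chi_0)^2=2-2\sqrt{\frac{1-u^2}{1-u^2+V}}=O(V)=O(\cE/d)=O(\Delta/\sqrt d).
\]
Part (b) follows in the same way from the second claim of Lemma~\ref{lem:biased}.

For part (c), suppose that $X\ne f$. If $|\zeta|\le|R|/2$, then $T$ has sign $f$, and $|T|-XT=2|T|\ge h|R|$. Otherwise $|z+D|>0.3|R|$. In both cases
\[
    |R|\cdot\mathbf 1\{X\ne f\}\le\frac{|T|-XT}h+\frac{12(z+D)^2}{|R|}.
\]
The first term has mean $O(\Delta)$ by \eqref{eq:deficit}. The variable $R$ takes at most $2d+2$ odd values, each with probability $O(d^{-1/2})$, so $\E|R|^{-1}=O(d^{-1/2}\log d)$. Conditioning on the signs, we see that the second term has mean $O(\cE\,d^{-1/2}\log d)=O(\Delta\log d)$. All parts of Lemma~\ref{lem:sums} are now proved.

\end{document}
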